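# On the Trade-off Between Information Loss, Index Size and Storage in Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse attention mechanism must choose its support without reading the keys it discards. Practical mechanisms pay for this choice with a compressed index of the keys, or with a redundant, data-dependent layout of the cache. This paper determines how these two resources and the sparse budget jointly limit the information loss.

We study $L$ Gaussian keys, one of which has correlation $\rho$ with the query. A mechanism that reads $L^{\mu}$ tokens, stores $L^{\sigma}$ copies of each token and keeps $\kappa\log L$ nats of index per token has expected truncation mass asymptotically at least
$$1-\frac{\rho^2\kappa}{1-\rho^2-(\sqrt\mu+\rho\sqrt\sigma)^2}$$
whenever the denominator is positive. The index and the layout may be arbitrary functions of all the keys. The resulting law is attained for all parameters in high dimension, and already in polylogarithmic dimension when $\kappa=0$ or $\sigma=0$.

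The proof rests on an information inequality that contains both Gaussian hypercontractivity and the two-message symmetric strong data-processing inequality. The case $\kappa=0$ proves the conjecture of Andoni, Laarhoven, Razenshteyn and Waingarten on data-dependent list-of-points structures, for all query rules described by $o(L\log L)$ bits.

## 1 Introduction

Sparse attention lowers the cost of long contexts by restricting each query to $M$ of the $L$ tokens. Fan and Tan [1] showed that the resulting Jensen–Shannon (JS) divergence is a function of the truncation mass $\alpha$, and proposed the budget $M=\mathcal O(\sqrt L)$. Their bound on $\alpha$ is the same for every support of size $M$. Their measurements are not: at one and the same budget, exact Top-$M$ selection has $\alpha=0.20$ and a random support has $\alpha=0.97$. Exact selection consults every key, a fixed support consults none, and deployed mechanisms lie in between. This raises two questions. How much must a mechanism know about the keys to find a good support? And can that knowledge be replaced by a cleverly organized cache?

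Our perspective is that information loss depends on three resources. The *budget* is the number of tokens read. The *index* is what the selector knows before reading. The *storage* is the number of places in which each token is filed. Coding theorems for identification systems treat the first two, and hashing lower bounds treat the first and third. We give one law for all three. The contributions are the following.

- **Closed-form loss.** We obtain a lower bound on the truncation mass and the JS divergence in terms of the three resources, and show that it is exact in high dimension (Theorem 3.5).
- **Information inequality.** We extend Gaussian hypercontractivity to allow arbitrary side information (Theorem 4.1). This gives a non-asymptotic converse that does not involve the dimension (Theorem 4.2).
- **Data-dependent hashing.** We prove the time–space lower bound conjectured in [9] along the entire trade-off curve, in both Euclidean and Hamming space (Corollary 4.4).
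- **Design guidance.** We construct a matching mechanism (Theorem 4.5) and determine when a $\sqrt L$ budget suffices.

Section 2 discusses earlier work. Section 3 sets up the model and states the law, Section 4 gives the two bounds behind it, Section 5 draws design consequences, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

We discuss the mechanisms being modeled, the known limits on retrieval, and the tools that we borrow.

### 2.1 Sparse Attention Architectures

Reformer and MagicPIG file each token in several hash buckets [2, 4]. The Routing Transformer clusters the keys [3]. DeepSeek Sparse Attention scores a compact index [5], and AttentionIndex combines such an index with inverted files [6]. On the theoretical side, Zharkov et al. [8] study attention given a vector-search oracle. Haverbeck et al. [7] prove, under the strong exponential time hypothesis, that finding a heavy support is slow in the worst case. Our bounds are unconditional and count tokens read rather than running time.

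### 2.2 Limits of Hashing and Compressed Search

The closest result is due to Andoni, Laarhoven, Razenshteyn and Waingarten [9]. They determine the time–space trade-off of *list-of-points* structures for near-neighbor search, in which the buckets are defined independently of the data. They conjecture that the same lower bound holds for the natural data-dependent extension [9, Section 1.6.3]. Andoni and Razenshteyn [10] prove this at the balanced point of the curve, for hash functions of description length $L^{1-\Omega(1)}$. Some limit on description length is necessary, since a selector that knows all the keys needs only one read.

A separate literature studies search from compressed data without a replicated layout. It includes coding theorems for identification [12, 13], similarity queries [14], and sketching bounds [15]. To our knowledge, no earlier result gives a sharp trade-off when an index and replication are both present.

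### 2.3 Information-Theoretic and Geometric Tools

- **Correlation inequalities.** Hypercontractivity has an equivalent form in terms of mutual information [16]. The symmetric strong data-processing inequality bounds the effect of interaction [17, 18]. From that work we take the idea of conditioning on the past of one source and the future of the other.
- **Entropy as drift energy.** We use Föllmer's representation of relative entropy [19], which Lehec [20] developed into a method for proving Gaussian inequalities.
- **Group representatives and filters.** Our construction summarizes a group of keys by its sum, as in memory vectors [21]. It compresses the sum with a sparse regression code [22] and searches inside groups with the filters of [9].

## 3 Information Loss: Retrieval Model and Closed-Form Law

This section defines the mechanisms under study, reduces their information loss to a retrieval probability, and states the main theorem.

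### 3.1 Notation and Problem Formulation

Logarithms are natural. We write $\ell=\log L$, $\bar\rho=\sqrt{1-\rho^2}$ and $x_+=\max(x,0)$. Limits are taken as $L\to\infty$.

**Definition 3.1 (Information loss).** For keys $K=(k_1,\dots,k_L)$ and a query $y$ in $\mathbb R^d$, dense attention has weights $p_j\propto\exp(\langle y,k_j\rangle/\sqrt d)$. A support $\mathcal S\subseteq[L]$ has truncation mass $\alpha=\sum_{j\notin\mathcal S}p_j$. By [1], the JS divergence between $p$ and its renormalized restriction to $\mathcal S$ is
$$D_{\rm JS}=\log2+\tfrac{1-\alpha}{2}\log(1-\alpha)-\tfrac{2-\alpha}{2}\log(2-\alpha).$$
An empty support is assigned the limiting value $\log2$.

**Assumption 1 (Mean-field keys with one relevant token).** The keys and a noise vector $\zeta$ are independent $N(0,I_d)$ vectors. The position $J$ is uniform on $[L]$ and independent of them. The query is
$$y=\rho z+\bar\rho\,\zeta,\qquad z=k_J,\qquad 0<\rho<1 .$$

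Given $y$ and $J$, the other $L-1$ logits are i.i.d. Gaussian. This is the independent-logit baseline of [1] with one token that the query is meant to find.

**Definition 3.2 (Selection scheme).** An $(M,s,b)$-scheme uses a random seed $U$, independent of the data, and has three measurable parts.

1. An **index**, which is a function of $(K,U)$ with at most $e^{bL}$ values. We write $W$ for the index together with $U$.
2. A **layout**, which is a finite family of buckets $B_c=B_c(K,U)\subseteq[L]$ with $\sum_c|B_c|\le sL$, where $s\ge1$.
3. A **selector**, which opens a set of buckets $T=T(W,y)$ with $\sum_{c\in T}\max(1,|B_c|)\le M$.

The constraints hold for all inputs and seeds. The support is $\mathcal S=\bigcup_{c\in T}B_c$, and the retrieval probability is $\pi=\mathbb P(J\in\mathcal S)$. A sequence of schemes has *exponents* $(\mu,\sigma,\kappa)$ if
$$M\le L^{\mu+o(1)},\qquad s\le L^{\sigma+o(1)},\qquad b\le(\kappa+o(1))\ell .$$

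**Remark 3.3 (Scope).** Fixed supports have $b=0$. Indexers have one bucket per token, block-sparse methods have one per block, clustering methods keep their centroids in the index, and hashing with $s$ tables has storage $s$. Computation is unrestricted. The one structural restriction is that all buckets are chosen before any is opened.

### 3.2 Reduction to Retrieval

**Lemma 3.4.** *If $\rho\sqrt d-\ell\to\infty$, then every sequence of schemes satisfies*
$$\mathbb E\alpha=1-\pi+o(1),\qquad \mathbb E D_{\rm JS}=(1-\pi)\log2+o(1).$$

### 3.3 The Closed-Form Law

**Theorem 3.5 (Budget–storage–index law).** *Fix $\rho\in(0,1)$ and $\mu,\sigma,\kappa\ge0$, and let $d/\ell^2\to\infty$. Put*
$$\Delta=1-\rho^2-(\sqrt\mu+\rho\sqrt\sigma)^2,\qquad
\alpha^*=\begin{cases}(1-\rho^2\kappa/\Delta)_+,&\Delta>0,\\ 0,&\Delta\le0.\end{cases}$$

1. *Every sequence of schemes with exponents $(\mu,\sigma,\kappa)$ has $\liminf\mathbb E\alpha\ge\alpha^*$ and $\liminf\mathbb ED_{\rm JS}\ge\alpha^*\log2$.*
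2. *Both bounds are attained if $d\ge L$. If $\kappa=0$ or $\sigma=0$, they are attained with no further condition on $d$.*

In particular, vanishing information loss requires
$$\boxed{\;(\sqrt\mu+\rho\sqrt\sigma)^2+\rho^2\kappa\ \ge\ 1-\rho^2\;}\tag{1}$$
and this condition is sufficient in the cases of part 2.

## 4 Matching Bounds: Information-Theoretic and Geometric Views

We first bound what any scheme can retrieve. We then describe a scheme that meets the bound.

### 4.1 Information-Theoretic Perspective

Hashing lower bounds apply hypercontractivity to the pair $(z,y)$. Once the selector holds an index, the relevant law of $z$ is its posterior, which can be far from Gaussian. One could treat the index as part of the bucket address, but this loses a term of order $\rho\sqrt{b\log s}$. The next inequality avoids the loss by using the fact that the index is written before the query noise is drawn.

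**Theorem 4.1 (Hypercontractivity with side information).** *Let $z,\zeta\sim N(0,I_d)$ and $y=\rho z+\bar\rho\zeta$. Let $\Omega$ be a random element such that $\zeta$ is independent of $(z,\Omega)$ and $I(z;\Omega)<\infty$. Let $C$ be any finitely valued random variable on the same space. Then*
$$\Big(\sqrt{I(z;C\mid y,\Omega)}+\rho\sqrt{I(y;C\mid z,\Omega)}\Big)^2\ \ge\ \bar\rho^{\,2}I(z;C\mid\Omega)-\rho^2I(z;\Omega)+I(y;\Omega).\tag{2}$$

Three known inequalities are special cases. Constant $C$ gives strong data processing, $I(y;\Omega)\le\rho^2I(z;\Omega)$. Constant $\Omega$ gives Gaussian hypercontractivity in its information form [16]. If $C$ is a function of $(y,\Omega)$, then (2) rearranges to the two-message inequality of [17, 18],
$$I(y;\Omega)+I(z;C\mid\Omega)\le\rho^2\big(I(z;\Omega)+I(y;C\mid\Omega)\big).$$
We need the general case, because the bucket in which the relevant token is found depends on both the keys and the query.

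**Theorem 4.2 (Non-asymptotic converse).** *Under Assumption 1, for all $L$, $d$ and $\rho$, every $(M,s,b)$-scheme satisfies*
$$\Big(\sqrt{1+\pi\log M}+\rho\sqrt{2+\pi\log s}\Big)^2+\rho^2b\ \ge\ (1-\rho^2)\,\pi\log L.\tag{3}$$
*If the budget and storage constraints hold only in expectation over the seed, for each fixed input, then (3) holds with $1+\pi\log M$ replaced by $2+\rho^2b+\pi\log M$.*

**Definition 4.3.** A *data-dependent list-of-points structure* is a scheme with constraints in expectation that answers a near-neighbor query by scanning the opened buckets. Its space is $sL$, its query time is $M$, and the description length of its query rule is $bL$.

The model of [9] is the case in which $b=0$ and each bucket is the intersection of the data with a region fixed in advance.

**Corollary 4.4 (Data-dependent list-of-points conjecture).** *Fix $c>1$ and let $d/\ell\to\infty$. Suppose that, for every radius, $c$-approximate near-neighbor search is solved with probability bounded away from zero by a data-dependent list-of-points structure with space $L^{1+\sigma+o(1)}$, query time $L^{\mu+o(1)}$ and description length $o(L\log L)$. Then*
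$$a\sqrt\mu+(a-1)\sqrt\sigma\ \ge\ \sqrt{2a-1},$$
*where $a=c^2$ in Euclidean space and $a=c$ in Hamming space.*

This is the curve of [9]. On the Gaussian instance the limit $o(L\log L)$ is sharp: by Theorem 3.5, every $\kappa>0$ beats the curve at $\sigma=0$.

### 4.2 Geometric Perspective

The matching scheme has three stages. It hashes the tokens into about $L^\gamma$ groups. It spends the index on one direction per group, chosen to correlate with the group's members. It then replicates tokens inside each group. The query uses the index to choose groups and the copies to search within them.

**Theorem 4.5 (Grouped construction).** *Fix $\rho\in(0,1)$, $\gamma\in[0,1]$ and $\kappa,\sigma\ge0$, and put $g=1-\gamma$. Suppose that $d/\ell\to\infty$ and, if $\kappa>0$, that $d\ge L^{g}\ell^2$. Then there are schemes with $\pi\to1$ and exponents $(\mu_0,\sigma,\kappa)$, where*
$$\mu_0=(\bar\rho^{\,2}\gamma-\rho^2\kappa)_++(\bar\rho\sqrt g-\rho\sqrt\sigma)^2 .$$

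### 4.3 Synthesizing the Two Bounds

The first term of $\mu_0$ counts candidate groups, and the second counts reads per group. For $\rho^2\kappa\le\bar\rho^{\,2}$, the choice $\gamma=\rho^2\kappa/\bar\rho^{\,2}$ makes the first term vanish and gives $\bar\rho\sqrt g=\sqrt{1-\rho^2-\rho^2\kappa}$. This recovers the boundary of (1). Table 1 lists the resulting regimes.

| Resources | Smallest budget exponent for vanishing loss | Attained when |
|---|---|---|
| Layout only | $1-\rho^2$ | $d\gg\ell^2$ |
| Layout and index | $(1-\rho^2-\rho^2\kappa)_+$ | $d\gg\ell^2$ |
| Layout and copies | $(\sqrt{1-\rho^2}-\rho\sqrt\sigma)_+^2$ | $d\gg\ell^2$ |
| All three | $\big(\sqrt{(1-\rho^2-\rho^2\kappa)_+}-\rho\sqrt\sigma\big)_+^2$ | $d\ge L$ |

*Table 1: Optimal budgets. The schemes in the first three rows use standard hashing and quantization ideas. The general converse and the last row are the new parts.*

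## 5 Architectural and Engineering Implications

The following consequences all refer to the model of Assumption 1.

### 5.1 The Square-Root Budget

With $M=\sqrt L$ and subpolynomial storage, the loss can vanish exactly when $\rho^2(1+\kappa)\ge\frac12$. If the index has $o(\log L)$ nats per token, the threshold is $\rho=1/\sqrt2$. Below it, the JS divergence tends to its maximum $\log2$ for every layout. The rule of [1] therefore needs an accompanying condition on the correlation and the index.

### 5.2 Weak Relevance Requires an Index

Since (3) is non-asymptotic, it also applies when $\rho\to0$. If $\pi\to1$, $M\le L^\mu$ and $\log s=o(\ell/\rho^2)$, then
$$b\ge(1-\mu-o(1))\,\ell/\rho^2 .$$
The right side does not involve $s$, so no polynomial number of hash tables lowers this requirement, however the tables are fitted to the keys. For example, $\rho=2\ell/\sqrt d$ with $d\gg\ell^2$ makes the relevant token dominate the attention row, and forces $b\ge(1-\mu-o(1))\,d/(4\ell)$.

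### 5.3 Index–Storage Co-Design

In high dimension the two resources can be used together. At $\rho=\frac12$, the layout alone needs exponent $0.75$. An index with $\kappa=1$ lowers this to $0.50$, copies with $\sigma=\frac14$ lower it to about $0.38$, and both together lower it to about $0.21$. The construction obtains the joint gain by letting the index describe groups of tokens, so that all copies within a group share the same entry.

## 6 Conclusion and Theoretical Frontiers

We related the information loss of sparse attention to its budget, its index and its storage through the single law (1). The converse allows arbitrary dependence on the keys, holds in every dimension, and settles the data-dependent list-of-points conjecture in the form of Definition 4.3.

Two limits of the result should be kept in view. First, when both $\kappa$ and $\sigma$ are positive, our matching scheme needs dimension polynomial in $L$. In polylogarithmic dimension, the second and fourth rows of Table 1 determine the optimal exponent only to within $2\rho\sqrt\sigma$. Second, we do not cover selectors that choose each bucket after inspecting earlier ones. Such adaptivity is known to beat the list-of-points curve through function inversion [11], and its exact value remains open.

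## Appendix A. Proof of Lemma 3.4

The logit of token $J$ is
$$\frac{\rho|z|^2+\bar\rho\langle\zeta,z\rangle}{\sqrt d}=\rho\sqrt d+O_{\mathbb P}(1).$$
Given $(y,J)$, the sum of the other exponentiated logits has mean $(L-1)e^{|y|^2/2d}$, so that sum is $O_{\mathbb P}(L)$. Hence $p_J\to1$ in probability.

For every support, $|\alpha-\mathbf 1\{J\notin\mathcal S\}|\le1-p_J$. The divergence is a continuous function of $\alpha\in[0,1]$ with endpoint values $0$ and $\log2$. Both claims follow by bounded convergence. ∎

## Appendix B. Proof of Theorem 4.1

### B.1 Entropy as Drift Energy

For a vector-valued process on $(0,1)$, write
$$\|v\|^2=\frac12\int_0^1\mathbb E|v_t|^2\,dt .$$
We use the following form of Föllmer's formula [19, 20]. Let $x$ have a law $Q$ of finite relative entropy with respect to $N(0,I_d)$. Let $X_t$ be $tx$ plus an independent standard Brownian bridge. Then
$$D_{\rm KL}\big(Q\,\|\,N(0,I_d)\big)=\Big\|\mathbb E\Big[\frac{x-X_t}{1-t}\,\Big|\,X_t\Big]\Big\|^2 .$$

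Now let $x$ be standard Gaussian, let $I(x;R)<\infty$, and let the bridge be independent of $(x,R)$. Applying the formula conditionally on $R$ gives
$$I(x;R)=\Big\|\mathbb E\Big[\frac{x-X_t}{1-t}\,\Big|\,R,X_t\Big]\Big\|^2=\Big\|\mathbb E\Big[\frac{X_t}{t}\,\Big|\,R,\,x-X_t\Big]\Big\|^2 .\tag{4}$$
The second expression is the first one applied to the reversed path $x-X_{1-t}$.

### B.2 A Common Conditioning

Put $V=(\Omega,C)$. Using two Brownian bridges that are independent of each other and of everything else, extend $z$ and $\zeta$ to Brownian motions $Z$ and $N$ with $Z_1=z$ and $N_1=\zeta$. Then $N$ is independent of $(Z,\Omega)$. Define
$$Y=\rho Z+\bar\rho N,\qquad Y'=\bar\rho Z-\rho N .$$
These are independent Brownian motions with $Y_1=y$. Their bridges are also independent of each other and of $(z,\zeta,V)$.

Let $G_t=(Z_t,\;y-Y_t)$, and set
$$A_t=\frac{Y'_1-Y'_t}{1-t},\qquad A^\circ_t=\frac{N_t}{t},$$
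$$u_t=\mathbb E[A_t\mid V,G_t],\qquad \bar u_t=\mathbb E[A_t\mid\Omega,G_t],\qquad v_t=\mathbb E[A^\circ_t\mid V,G_t].$$
We compare four mutual informations with these three processes. All four are finite, because $I(z,\zeta;V)\le I(z;\Omega)+H(C)$.

**(i) $\|v\|^2\le I(y;C\mid z,\Omega)$.** Since $I(y;\Omega\mid z)=0$, the right side equals $I(\zeta;V,z)$. By the second form of (4), this is
$$\big\|\mathbb E[A^\circ_t\mid V,z,\zeta-N_t]\big\|^2 .$$
Adding $Z_t$ to the conditioning changes nothing, because the bridge of $Z$ is independent of all the other variables here. The enlarged conditioning determines $G_t$, since $y-Y_t=\rho(z-Z_t)+\bar\rho(\zeta-N_t)$. Jensen's inequality gives the claim.

**(ii) $\|u\|^2\le I(z;V\mid y)$.** The right side equals $I(Y'_1;V,y)$. By the first form of (4), this is
$$\big\|\mathbb E[A_t\mid V,y,Y'_t]\big\|^2 .$$
As in (i), we may add $Y_t$ to the conditioning. Knowing $(y,Y_t,Y'_t)$ is the same as knowing $(G_t,N_t)$, so
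$$I(z;V\mid y)=\big\|\mathbb E[A_t\mid V,G_t,N_t]\big\|^2\ge\|u\|^2 .\tag{5}$$

**(iii) $\|\bar u\|^2=I(z;\Omega\mid y)$ and $\mathbb E[v_t\mid\Omega,G_t]=0$.** The equality in (5) also holds with $\Omega$ in place of $V$. The triple $(A_t,\Omega,G_t)$ is a function of $(\Omega,Z,\zeta-N_t)$, and $N_t$ is independent of these. We may therefore remove $N_t$ from the conditioning, which proves the first claim. The same independence gives $\mathbb E[A^\circ_t\mid\Omega,G_t]=0$, which proves the second.

**(iv) $\bar\rho^{\,2}I(z;V)\le\|u+\rho v\|^2$.** Direct substitution gives
$$A_t+\rho A^\circ_t=\bar\rho\,\frac{z-Z_t}{1-t}+\rho\,\frac{N_t-t\zeta}{t(1-t)} .$$
The last term is a multiple of the bridge of $N$, so it has mean zero given $(V,Z_t)$. Since $G_t$ contains $Z_t$,
$$\mathbb E[u_t+\rho v_t\mid V,Z_t]=\bar\rho\;\mathbb E\Big[\frac{z-Z_t}{1-t}\,\Big|\,V,Z_t\Big].$$
Now apply (4) and Jensen's inequality.

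### B.3 Combining the Bounds

The vector $\bar u_t$ is a function of $(\Omega,G_t)$. Both $u_t-\bar u_t$ and $v_t$ have mean zero given $(\Omega,G_t)$, so both are orthogonal to $\bar u_t$. By (ii) and (iii),
$$\|u-\bar u\|^2=\|u\|^2-\|\bar u\|^2\le I(z;C\mid y,\Omega).$$
Using (iv), orthogonality, the triangle inequality and (i), we obtain
$$\begin{aligned}
\bar\rho^{\,2}I(z;V)&\le\|\bar u\|^2+\|(u-\bar u)+\rho v\|^2\\
&\le I(z;\Omega\mid y)+\Big(\sqrt{I(z;C\mid y,\Omega)}+\rho\sqrt{I(y;C\mid z,\Omega)}\Big)^2 .
\end{aligned}$$
Substituting $I(z;V)=I(z;\Omega)+I(z;C\mid\Omega)$ and $I(z;\Omega\mid y)=I(z;\Omega)-I(y;\Omega)$ yields (2). ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.2

Let $X=(K,U,J)$ and $\Omega=(W,J)$. Then $X$ determines $(z,\Omega)$, and $\zeta$ is independent of $X$.

Let $E$ be the event $J\in\mathcal S$. On $E$, let $C$ be the first opened bucket that contains $J$. Off $E$, let $C$ be a special symbol. Thus $C$ is a function of $(X,y)$. Define
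$$w_c=\mathbb E\big[\max(1,|B_c|)\,\big|\,W\big]\ge1,\qquad \lambda=\mathbb E[\mathbf 1_E\log w_C]\ge0 .$$

**Step 1: The index.** The keys are i.i.d. and $J$ is independent of $(K,W)$, so
$$I(z;\Omega)=\frac1L\sum_jI(k_j;W)\le\frac{I(K;W)}L\le b .\tag{6}$$

**Step 2: The budget.** Let $\Phi(W,y)=\sum_{c\in T(W,y)}w_c$. For a fixed query, averaging the budget constraint over $K$ given $W$ shows that $\Phi\le M$. Any probability vector $(r_c)$ on $T$ satisfies $\sum_c r_c\log(w_c/r_c)\le\log\Phi$. We apply this to the law of $C$ given $(y,W)$ and the event $E$. Revealing whether $E$ occurs costs at most $\log2$, so
$$H(C\mid y,W)+\lambda\le\log2+\mathbb E[\mathbf 1_E\log\Phi]\le1+\pi\log M .\tag{7}$$

**Step 3: The storage.** Let $n_J$ be the number of buckets that contain $J$, so that $\mathbb En_J\le s$. By Jensen's inequality conditionally on $E$,
$$H(C\mid X)\le\log2+\mathbb E[\mathbf 1_E\log n_J]\le\log2+\pi\log\frac s\pi\le2+\pi\log s .$$
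Since $y$ and $X$ are independent given $(z,\Omega)$,
$$h:=I(y;C\mid z,\Omega)\le I(y;C,X\mid z,\Omega)=I(y;C\mid X)\le2+\pi\log s .\tag{8}$$

**Step 4: A bucket is informative.** Given $W$, the event $\{J\in B_c\}$ is determined by $X$ and has probability at most $w_c/L$. Given also $C=c$, it has probability one. The relative entropy between these two conditional laws of $X$ is therefore at least $\log(L/w_c)$. Averaging gives
$$I(X;C\mid W)\ge\pi\ell-\lambda .\tag{9}$$

**Step 5: Chain rules.** Put
$$m=I(z;C\mid y,\Omega),\qquad R=I(J;C\mid y,W)+I(X;C\mid z,y,\Omega)+\lambda\ge0 .$$
Since $C$ is a function of $(X,y)$,
$$H(C\mid y,W)+\lambda=I(X;C\mid y,W)+\lambda=m+R .\tag{10}$$
We also have
$$I(J;C\mid W)\le I(J;y\mid W)+I(J;C\mid y,W)\le I(y;\Omega)+I(J;C\mid y,W),$$
$$I(X;C\mid z,\Omega)\le I(X;C,y\mid z,\Omega)=I(X;C\mid z,y,\Omega).$$
Insert these two bounds into the expansion
$$I(X;C\mid W)=I(J;C\mid W)+I(z;C\mid\Omega)+I(X;C\mid z,\Omega)$$
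and use (9). The result is
$$I(z;C\mid\Omega)+I(y;\Omega)+R\ge\pi\ell .\tag{11}$$

**Step 6: Final bound.** By Theorem 4.1, (6) and (11),
$$\begin{aligned}
(\sqrt{m+R}+\rho\sqrt h)^2&\ge(\sqrt m+\rho\sqrt h)^2+R\\
&\ge\bar\rho^{\,2}I(z;C\mid\Omega)+I(y;\Omega)+R-\rho^2b\\
&\ge\bar\rho^{\,2}\pi\ell-\rho^2b .
\end{aligned}$$
Together with (7), (8) and (10), this proves (3).

**Constraints in expectation.** Only the last inequality of (7) changes. Let $y'$ have the law of $y$ and be independent of $(K,U)$. Then $\mathbb E\Phi(W,y')\le M$. The Donsker–Varadhan inequality gives
$$\mathbb E\log\Big(1+\frac{\Phi(W,y)}M\Big)\le I(y;W)+\log\mathbb E\Big(1+\frac{\Phi(W,y')}M\Big)\le I(y;\Omega)+\log2 .$$
Hence
$$m+R\le2+I(y;\Omega)+\pi\log M .\tag{12}$$
Finally, $I(y;\Omega)\le\rho^2b$ by (6) and Theorem 4.1 with constant $C$. ∎

### C.2 Proof of Corollary 4.4

Fix $\rho\in(1-1/a,\,1)$.

**Euclidean space.** Use the instance of Assumption 1. Since $d/\ell\to\infty$, with probability $1-o(1)$ we have
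$$|y-k_J|^2=(2(1-\rho)+o(1))d,\qquad |y-k_j|^2=(2+o(1))d\quad\text{for all }j\ne J .$$
As $c^2(1-\rho)<1$, there is a radius at which $k_J$ is a near neighbor and the only valid answer. Thus $\pi$ is bounded away from zero. Theorem 4.2 with $b=o(\ell)$ gives
$$\sqrt\mu+\rho\sqrt\sigma\ge\sqrt{1-\rho^2}.\tag{13}$$

**Hamming space.** Take uniform keys in $\{\pm1\}^d$, and obtain $y$ by flipping each coordinate of $z=k_J$ independently with probability $(1-\rho)/2$. As $c(1-\rho)<1$, the probability $\pi$ is again bounded away from zero. The proofs of (6) and (8)–(12) did not use Gaussianity, and $I(y;\Omega)\le b$ by data processing.

The two-function hypercontractivity theorem [23] states that $\mathbb E[f(z)f'(y)]\le\|f\|_r\|f'\|_{r'}$ whenever $r,r'>1$ and $(r-1)(r'-1)\ge\rho^2$. Its information form [16] is
$$\frac{I(z;V)}r+\frac{I(y;V)}{r'}\le I(z,y;V)\quad\text{for every }V .$$
Take $V=(\Omega,C)$, $r=1+1/t$ and $r'=1+\rho^2t$ for $t>0$. The inequality rearranges to
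$$\bar\rho^{\,2}I(z;V)\le(1+1/t)\,I(z;V\mid y)+(1+t)\rho^2h .$$
Since $I(z;V\mid y)\le m+b$, optimizing over $t$ gives $\bar\rho^{\,2}I(z;C\mid\Omega)\le(\sqrt{m+b}+\rho\sqrt h)^2$. Adding $R$ and using (11), we obtain
$$(\sqrt{m+R+b}+\rho\sqrt h)^2\ge\bar\rho^{\,2}\pi\ell-b .$$
With (8), (12) and $b=o(\ell)$, this again gives (13).

In both cases, let $\rho\downarrow1-1/a$ in (13) and multiply by $a$. ∎

## Appendix D. The Construction and the Main Theorem

### D.1 Proof of Theorem 4.5

Fix $\eta\in(0,1)$. We construct schemes with $\pi\to1$ whose exponents exceed $(\mu_0,\sigma,\kappa)$ by $O(\eta)$. Letting $\eta\to0$ slowly then proves the theorem. Below, "w.h.p." means with probability $1-o(1)$.

Take three disjoint blocks of $n=\lfloor d/3\rfloor$ coordinates, and write $x^{(1)},x^{(2)},x^{(3)}$ for the corresponding parts of a vector $x$. The seed consists of independent $N(0,I_n)$ vectors $u_1,\dots,u_Q$ and $f_1,\dots,f_F$, where
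$$Q=\lceil L^{\gamma+2\eta}\rceil,\qquad F=\lceil L^{g+\sigma+\eta}\rceil .$$
Write $[u,x]=\langle u,x\rangle/\sqrt n$. We use two facts repeatedly.

- Since $n/\ell\to\infty$, w.h.p. every seed vector has squared norm at most $(1+o(1))n$. Call such a seed *regular*. Given a regular seed, $[u,x]$ is centered Gaussian with variance at most $1+o(1)$ for each seed vector $u$ and each standard Gaussian $x$ independent of the seed.
- Given $(z,y)$, the pairs $([u,z^{(i)}],[u,y^{(i)}])$ are i.i.d. centered Gaussian as $u$ ranges over the seed vectors. Their variances tend to $1$ and their correlation tends to $\rho$, in probability.

**Stage 1: Groups.** Token $j$ joins the first group $i$ for which
$$[u_i,k_j^{(1)}]\ge t_1:=\sqrt{2(\gamma+\eta)\ell}.$$
Tokens without a group are discarded, as are groups with more than $L^g$ members.

Each of the $Q$ tests accepts token $J$ with probability $L^{-\gamma-\eta+o(1)}$, so w.h.p. it joins some group $i_*$. Given a regular seed and $z$, each other token joins $i_*$ with probability at most $L^{-\gamma-\eta+o(1)}$. By Markov's inequality, w.h.p. at most $L^{g-\eta/2}$ others do so. Group $i_*$ therefore survives, including when $g=0$. Gaussian regression gives
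$$[u_{i_*},y^{(1)}]\ge\rho t_1-o_{\mathbb P}(\sqrt\ell).\tag{14}$$

**Stage 2: The index.** If $\kappa=0$, omit the directions $v_i$ defined here. Otherwise let $D=\lceil\sqrt\ell\rceil$. For a group with $N_i\ge1$ members, put
$$\xi_i=\frac1{\sqrt{N_i}}\sum_{j\text{ in group }i}k_j^{(2)},\qquad r_i=\Big\lceil\frac{N_i\kappa\ell}{\log D}\Big\rceil .$$
The dimension assumption gives $r_iD\le n$ for large $L$. Split the first $r_iD$ coordinates into $r_i$ sections of length $D$. In each section, mark the coordinate at which $\xi_i$ is largest. Let $v_i$ be the unit vector with entries $r_i^{-1/2}$ at the marked coordinates.

The index records the group sizes and the marks. Its length in nats is at most
$$\log\binom{L+Q}{L}+L(\kappa\ell+\log D)\le(\kappa+2\eta+o(1))L\ell .$$

Membership depends only on the first block. Given the groups, we can therefore write $y^{(2)}=\rho\,\xi_{i_*}/\sqrt{N_{i_*}}+\xi'$, where $\xi_{i_*}$ is standard Gaussian and $\xi'$ is an independent centered Gaussian with covariance at most $I$. The maximum of $D$ independent standard Gaussians has mean $(1+o(1))\sqrt{2\log D}$ and variance at most $1$. So $\langle v_{i_*},y^{(2)}\rangle$ has variance at most $2$, and
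$$\langle v_{i_*},y^{(2)}\rangle\ge\rho\sqrt{2\kappa\ell}-o_{\mathbb P}(\sqrt\ell).\tag{15}$$

Let $\theta=\gamma+\eta+\kappa$. The selector calls a nonempty group $i$ a *candidate* if
$$\frac{\sqrt{\gamma+\eta}\,[u_i,y^{(1)}]+\sqrt\kappa\,\langle v_i,y^{(2)}\rangle}{\sqrt\theta}\ \ge\ (1-\eta)\rho\sqrt{2\theta\ell}.$$
By (14) and (15), $i_*$ is a candidate w.h.p.

To count the other candidates, condition on the seed, on $J$ and on all first-block vectors. For a nonempty group $i$ not containing $J$, the vector $v_i$ is independent of $y^{(2)}$, so $\langle v_i,y^{(2)}\rangle$ is standard Gaussian. Now average over $y^{(1)}$. For a regular seed, the expected number of other candidates is at most
$$Q\,L^{-(1-\eta)^2\rho^2\theta+o(1)}\le L^{\bar\rho^{2}\gamma-\rho^2\kappa+O(\eta)} .\tag{16}$$

**Stage 3: Copies.** Let $t_2=\sqrt{2g\ell}$ and $t_3=\rho t_2+\bar\rho\sqrt{2\sigma\ell}$. Bucket $(i,e)$ receives the members $j$ of group $i$ with $[f_e,k_j^{(3)}]\ge t_2$. We delete every token that lies in more than $L^{\sigma+2\eta}$ buckets, and we empty every bucket that holds more than one token. The storage constraint then holds for all inputs.

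The selector opens $(i,e)$ when $i$ is a candidate and $[f_e,y^{(3)}]\ge t_3$. Given a typical query, the expected number of filters that pass this test is at most
$$F\,L^{-(\rho\sqrt g+\bar\rho\sqrt\sigma)^2+o(1)}=L^{(\bar\rho\sqrt g-\rho\sqrt\sigma)^2+\eta+o(1)} .$$
By (16) and Markov's inequality, w.h.p. at most $M=L^{\mu_0+O(\eta)}$ buckets qualify. If more qualify, the selector opens none. The budget constraint then holds for all inputs.

**Retrieval.** Given a typical pair $(z,y)$, a filter passes the tests for both $z$ and $y$ with probability at least $L^{-g-\sigma-o(1)}$. Since $F\ge L^{g+\sigma+\eta}$, w.h.p. some filter does. Let $e_*$ be the first.

Token $J$ passes at most $L^{\sigma+\eta+o(1)}$ filters in expectation, so w.h.p. it is not deleted. The pair $(i_*,e_*)$ is determined by the seed and $(z,y)$. For a regular seed, the expected number of other tokens in that bucket is therefore at most
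$$L\cdot L^{-\gamma-\eta+o(1)}\cdot L^{-g+o(1)}=o(1).$$
Thus w.h.p. bucket $(i_*,e_*)$ holds token $J$ and is opened. ∎

### D.2 Proof of Theorem 3.5

Dividing (3) by $\ell$ gives $\pi\Delta\le\rho^2\kappa+o(1)$. With Lemma 3.4, this proves part 1.

For part 2, first suppose that $\Delta\le0$. Apply Theorem 4.5 with $\gamma=0$, index exponent $0$ and storage exponent $\min(\sigma,\bar\rho^{\,2}/\rho^2)$. Its budget exponent is $(\bar\rho-\rho\sqrt\sigma)_+^2\le\mu$, and it needs no further condition on $d$.

If $\Delta>0$ and $\kappa=0$, then $\alpha^*=1$ and there is nothing to prove.

Otherwise, put $\kappa'=\Delta/\rho^2$ and $\pi_0=\min(1,\kappa/\kappa')$. Apply Theorem 4.5 with index exponent $\kappa'$ to the first $\lfloor\pi_0L\rfloor$ tokens, and ignore the rest. The overall index exponent is at most $\kappa$, and $\pi\to\pi_0=1-\alpha^*$. It remains to choose $\gamma$.

- If $d\ge L$, take $\gamma=\Delta/\bar\rho^{\,2}\in(0,1]$. Then $g<1$, so $d\ge L^g\ell^2$ for large $L$. Also $\bar\rho^{\,2}\gamma=\rho^2\kappa'$ and $\bar\rho\sqrt g=\sqrt\mu+\rho\sqrt\sigma$, so $\mu_0=\mu$.
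- If $\sigma=0$, take $\gamma=1$. The dimension condition becomes $d\ge\ell^2$, and $\mu_0=\bar\rho^{\,2}-\Delta=\mu$.

Lemma 3.4 converts the retrieval probability into the stated values of $\mathbb E\alpha$ and $\mathbb ED_{\rm JS}$. ∎
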